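\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\mask}{\mathbf{m}}
\newcommand{\ins}[2]{#1\triangleleft_{#2}\mask}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Any-Order Flexible Length Masked Diffusion by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible masked diffusion models (FlexMDMs) build a string by inserting masks in continuous time and replacing them with tokens. Kim et al.\ proved that, with exact posteriors, the output follows the data distribution however the masks to be revealed are chosen. Their proof is a nested induction that rests on a Kolmogorov backward equation. We give a direct proof that needs neither. Waiting, inserting and unmasking each contribute a ratio of two values of a single function, the normalizing constant of the posterior, so the likelihood of a whole run telescopes. The argument covers every distribution on finite strings and every history-dependent unmasking rule. It also shows that the sampler terminates, and it identifies the law of the insertion times.
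\end{abstract}

\section{Introduction}

A masked diffusion model (MDM) of fixed length can reveal its tokens in any adaptive order, and the reason is the chain rule. Once the sampler's own coins are fixed, exactly one run leads to a given string $y$, and the conditional probabilities along that run multiply to the data probability $p(y)$.

Kim et al.\ \cite{flex} introduced FlexMDM, which also inserts masks and can therefore generate strings of any length. Their main theorem says that adaptive unmasking remains exact (Proposition~3, stated formally as Theorem~E.1; we use the arXiv numbering). Here the chain rule has no obvious meaning. The sampler does not know where a symbol will end up, its posterior changes with time even when the string does not, and each revealed token alters the later insertion rates. \emph{Is there still a chain rule behind the theorem?}

There is. Let $Z_t(x)$ be the normalizing constant of the posterior at time $t$ and string $x$. The proof consists of three observations.
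\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A move from $(t,x)$ to $(t',x')$ has likelihood $Z_{t'}(x')/Z_t(x)$. An insertion carries one extra factor, the derivative $\dot\alpha_t$ of the insertion schedule.
\item A run is determined by its output $y$ and the times $T_k$ at which the positions of $y$ were inserted.
\item The likelihood of that run telescopes to $p(y)\prod_k\dot\alpha_{T_k}$, and the integral of this over the times is $p(y)$.
\end{itemize}

\noindent\textbf{Roadmap.} Section~\ref{sec:pre} defines the posterior and the insertion process. Section~\ref{sec:inference} states the theorem and contains the whole proof. Appendix~\ref{app:more} applies the same product to intermediate starting points and to vanilla inference.

\medskip
\noindent\textbf{Closest work.} The only earlier proof of the theorem that we know is the one in \cite{flex}. We keep its elementary counting identities and reprove them. The fixed-length argument above is known; see for instance \cite[Lemma~C.3]{order}. Insertion rates are written as ratios of expected subsequence counts in \cite{did}, and the cancellation is the one familiar from Doob's $h$-transform. Our contribution is to combine these into one computation that covers insertion and adaptive unmasking together. Appendix~\ref{app:related} compares the proofs and gives further credits.

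\section{Preliminaries: Posteriors and the Insertion Chain}\label{sec:pre}

This section restates the setting of \cite[Appendix~E]{flex}. Let $p$ be any distribution on the finite strings over a finite vocabulary $\Sigma$. The insertion schedule $\alpha\colon[0,1]\to[0,1]$ is nondecreasing and continuously differentiable, with $\alpha_0=0$ and $\alpha_1=1$.

\medskip
\noindent\textbf{Strings.} The sampler holds a string $x=(x^0,\dots,x^{|x|-1})$ over $\Sigma\cup\{\mask\}$, where $\mask$ is the mask. The empty string is $\varepsilon$. Replacing $x^i$ by $v$ gives $x[i\leftarrow v]$. The gaps of $x$, including the two ends, are numbered $0,\dots,|x|$, and putting a mask in gap $i$ gives $\ins{x}{i}$.

An \emph{alignment} of $x$ is a pair $(y,S)$, where $y$ is a string over $\Sigma$ and $S=\{s_0<\dots<s_{|x|-1}\}$ is a set of positions of $y$ with $x^i\in\{\mask,y^{s_i}\}$ for all $i$. Put $s_{-1}=-1$ and $s_{|x|}=|y|$. Then $s_i-s_{i-1}-1$ positions of $y$ fall in gap $i$, and these gap sizes add up to $|y|-|x|$.

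\medskip
\noindent\textbf{Posterior.} At time $t$, an alignment $(y,S)$ of $x$ has weight $p(y)(1-\alpha_t)^{|y|-|x|}$, where $0^0=1$. The total weight is
\[
Z_t(x)=\sum_{\text{alignments }(y,S)\text{ of }x}p(y)\,(1-\alpha_t)^{|y|-|x|}.
\]
In particular,
\begin{equation}\label{eq:ends}
Z_0(\varepsilon)=1,\qquad Z_1(y)=p(y)\quad\text{for every string $y$ without masks.}
\end{equation}
If $\alpha_t>0$, then $Z_t(x)\le\alpha_t^{-|x|}<\infty$, because $\binom nk a^k(1-a)^{n-k}\le1$ for $a\in[0,1]$.

When $0<Z_t(x)<\infty$, dividing the weights by $Z_t(x)$ gives the \emph{posterior} $\mathbb P_{t,x}$ on alignments. This is the distribution used in \cite{flex}, including its extension to $t=1$. The sampler has access to the \emph{unmasking posterior} and the \emph{insertion expectation},
\[
q_t^i(v\mid x)=\mathbb P_{t,x}(y^{s_i}=v),\qquad g_t^i(x)=\E_{t,x}[s_i-s_{i-1}-1].
\]

\noindent\textbf{Insertion chain.} For $0<t<1$, masks enter gap $i$ of $x$ at rate
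\[
\lambda_t^i(x)=\frac{\dot\alpha_t}{1-\alpha_t}\,g_t^i(x).
\]
The rate is read as $0$ when $\dot\alpha_t=0$, which includes all $0<t<1$ with $\alpha_t\in\{0,1\}$. If several gaps give the same string, their rates add, and we record which gap was used.

The continuous-time Markov chain with these rates has its usual construction from holding times. Started from $x$ at time $t$, it makes no insertion up to time $t'$ with probability
\[
H_{t,t'}(x)=\exp\Big(-\int_t^{t'}\sum_{i=0}^{|x|}\lambda_r^i(x)\,dr\Big).
\]
Its first insertion is at time $t'$ and in gap $i$ with density $H_{t,t'}(x)\lambda^i_{t'}(x)$, after which it starts afresh. We do not assume that the number of insertions is finite.

\section{Flexible Length Masked Diffusion: Any-Order Inference}\label{sec:inference}

\subsection{The sampler and its guarantee}

\begin{definition}[Adaptive sampler; Definition~E.1 of \cite{flex}]\label{def:sampler}
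Fix a grid $0=t_1<\dots<t_N=1$ and start from $\varepsilon$ at time $0$. Holding $x$ at time $t_j$, the sampler takes one of two steps.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Unmasking.} Choose $i$ with $x^i=\mask$, draw $v\sim q^i_{t_j}(\cdot\mid x)$, and pass to $x[i\leftarrow v]$. The time does not change.
\item \emph{Insertion} (if $j<N$). Run the insertion chain from time $t_j$ to time $t_{j+1}$.
\end{itemize}
The step and the index $i$ are chosen by an arbitrary measurable rule, which may use the entire history, the functions $q$ and $g$, and an independent random seed. The sampler outputs its string when the time is $1$ and no mask is left.
\end{definition}

Each position $k$ of the output was created by one insertion. We call the time of that insertion its \emph{birth time} $T_k$.

\begin{theorem}[Any-order inference]\label{thm:main}
Every adaptive sampler terminates almost surely, and its output has law $p$. Given the output, the birth times are independent, each with density $\dot\alpha$.
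\end{theorem}

The statement about the output is Theorem~E.1 of \cite{flex}. The statement about birth times is a by-product of our proof.

\subsection{Proof of Theorem~\ref{thm:main}}

We use one lemma, proved in Section~\ref{sec:lemma}.

\begin{lemma}[Every move is a ratio]\label{lem:ratio}
Suppose that $0<Z_t(x)<\infty$. Then
\begin{align}
q_t^i(v\mid x)&=\frac{Z_t(x[i\leftarrow v])}{Z_t(x)}&&\text{if }x^i=\mask,\tag{unmask}\label{eq:unmask}\\
\lambda_t^i(x)&=\dot\alpha_t\,\frac{Z_t(\ins{x}{i})}{Z_t(x)}&&\text{if }0<\alpha_t<1,\tag{insert}\label{eq:insert}\\
H_{t,t'}(x)&=\frac{Z_{t'}(x)}{Z_t(x)}&&\text{if }t\le t'\le1.\tag{wait}\label{eq:wait}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the seed, so that the rule is deterministic. Let $G$ be the set of times $t\in(0,1)$ off the grid with $\dot\alpha_t>0$. Then $\int_G\dot\alpha_t\,dt=1$, and $0<\alpha_t<1$ on $G$. Fix a string $y$ of length $n$ with $p(y)>0$, and distinct times $T_0,\dots,T_{n-1}\in G$.

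\emph{Exactly one run has output $y$ and birth times $T$.} Insertions preserve the order of the symbols, so the mask born at $T_k$ must enter gap $\#\{l<k:T_l<T_k\}$. When the rule selects this mask, the token drawn must be $y^k$. The rule decides everything else from the history. Conversely, following these instructions gives a run with output $y$ and birth times $T$.

\emph{Its density telescopes.} At each state $(t,x)$ of this run, $x$ has an alignment with $y$. Moreover, $x=\varepsilon$ if $\alpha_t=0$, and $|x|=n$ if $\alpha_t=1$. Hence $0<Z_t(x)<\infty$ throughout, and Lemma~\ref{lem:ratio} applies. The density of the run with respect to $dT_0\cdots dT_{n-1}$ is a product with one factor $H$ for each wait, one factor $\lambda$ for each inserted mask, and one factor $q$ for each unmasking. By the lemma, each factor is the value of $Z$ after the move divided by its value before, times $\dot\alpha_{T_k}$ for the insertion at $T_k$. By \eqref{eq:ends}, the product is
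\begin{equation}\label{eq:density}
\frac{Z_1(y)}{Z_0(\varepsilon)}\prod_{k=0}^{n-1}\dot\alpha_{T_k}\;=\;p(y)\prod_{k=0}^{n-1}\dot\alpha_{T_k}.
\end{equation}

\emph{Integrate.} The integral of \eqref{eq:density} over $T\in G^n$ is $p(y)$. Since $\sum_y p(y)=1$, the runs just described carry all the probability. Every other behavior, including a failure to terminate, has probability zero. Thus \eqref{eq:density} is the joint density of the output and its birth times, for every value of the seed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{sec:lemma}

\begin{proof}
\eqref{eq:unmask} The alignments of $x[i\leftarrow v]$ are the alignments of $x$ with $y^{s_i}=v$, and they have the same weights.

\eqref{eq:insert} A mask matches every token. So an alignment of $\ins{x}{i}$ is the same thing as an alignment of $x$ together with one of the $s_i-s_{i-1}-1$ positions in gap $i$. Its weight has one factor of $1-\alpha_t$ fewer. Summing the weights gives $(1-\alpha_t)Z_t(\ins{x}{i})=Z_t(x)\,g_t^i(x)$.

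\eqref{eq:wait} The sum $Z_r(x)$ is a nonzero power series in $1-\alpha_r$ with nonnegative coefficients. On the interval where $0<\alpha_r<1$ it is finite and positive, and termwise differentiation gives
\[
-\partial_r\log Z_r(x)=\frac{\dot\alpha_r}{1-\alpha_r}\,\E_{r,x}\big[|y|-|x|\big]=\sum_{i=0}^{|x|}\lambda_r^i(x),
\]
because the gap sizes add up to $|y|-|x|$. Integrating proves the formula within that interval. It extends to the endpoints by taking limits, since $Z_r(x)$ is continuous on $[t,1]$, each term being dominated by its value at $t$. On any stretch where $\alpha$ equals $0$ or $1$, the rates vanish and $Z_r(x)$ is constant.
\end{proof}

\noindent\textbf{Remark.} As in the formal theorem of \cite{flex}, the insertion chain is run exactly, and several tokens revealed at one grid time are drawn one after another. Drawing them independently from their marginals need not be exact, as $p$ uniform on $\{aa,bb\}$ shows.

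\section{Conclusion}

Any-order inference holds for FlexMDM for the same reason as for fixed-length MDMs: the likelihood of a run is a telescoping product. The additional fact needed for variable lengths is that waiting contributes a ratio of the same function as the other two moves. The unmasking rule affects only the intermediate terms of the product, and those cancel.

\appendix

\section{Related Works}\label{app:related}

\paragraph{The original proof.} Kim et al.\ \cite{flex} show that each kind of step preserves, on average, the posterior of the final string. For unmasking this is a Bayes computation (their Lemma~E.1). For insertion (their Lemma~E.2), they differentiate the normalized posterior of each candidate output and match the resulting quotients of sums with the terms of the Kolmogorov backward equation. They then induct on the number of insertion steps, with an inner induction on the number of unmasking steps.

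The counting facts behind \eqref{eq:unmask} and \eqref{eq:insert}, and the sum of the gap sizes, all occur inside those calculations. Our proof keeps these facts and replaces the rest by one logarithmic derivative and the product \eqref{eq:density}. It also removes the need to pass from a differential equation to the law of a chain whose rates may be unbounded near $t=1$. Termination follows from $\sum_y p(y)=1$, with no bound or moment condition on the length.

\paragraph{Any-order inference at fixed length.} Kim et al.\ \cite{flex} describe the fixed-length result as folklore and refer to \cite{worst}. A proof that fixes the output and multiplies conditionals along the run appears in \cite[Lemma~C.3]{order}. Exact likelihoods under deterministic unmasking rules are the subject of \cite{duel}. The plan of our proof comes from this setting.

\paragraph{Insertion-based models.} In a model without masks, Ding et al.\ \cite[Eqs.~(7) and (9)]{did} express insertion rates through ratios of expected subsequence counts, which is the analogue of \eqref{eq:insert}. Encoding a sequence of gaps by the order in which the final positions were born is the classical inversion-table bijection. Zhang et al.\ \cite[Lemma~2.1]{ip} use it to compute likelihoods of insertion models. The auxiliary-variable theorems of \cite{flex,edit,vlde} produce Markov dynamics with prescribed marginals. They do not by themselves cover an unmasking rule chosen at inference time.

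\paragraph{Doob transforms.} Identities \eqref{eq:insert} and \eqref{eq:wait} say that the insertion chain is a space-time $h$-transform, with $h=Z$, of the unnormalized path weights that give each insertion the factor $\dot\alpha_t\,dt$. Telescoping along paths is a standard property of such transforms. Choi and Evans \cite{choi} study the connection between subword counts and conditioned chains of growing words. No result from this theory is used in our proof.

\section{Further Consequences of the Argument in Section~\ref{sec:inference}}\label{app:more}

The same product gives two other guarantees of \cite{flex}. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Starting from an intermediate state}

The induction in \cite{flex} also identifies the output law of a sampler started midway.

\begin{proposition}
Start an adaptive sampler from a string $z$ at a grid time $t$, where $0<Z_t(z)<\infty$. Let $Y$ be its output and $S$ the set of final positions of the symbols of $z$. Then $(Y,S)$ has law $\mathbb P_{t,z}$.
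\end{proposition}

\begin{proof}
Fix the seed, an alignment $(y,S)$ of $z$ with positive weight, and distinct birth times $T_k\in G\cap(t,1)$ for the positions $k\notin S$. Treat the positions in $S$ as already born. As in the proof of Theorem~\ref{thm:main}, these data determine exactly one run. Its string is $z$ while $\alpha=0$, apart from unmaskings, which do not increase $Z$. Its string has length $|y|$ once $\alpha=1$. So $Z$ is finite and positive along the run, and the density telescopes to
\[
\frac{p(y)}{Z_t(z)}\prod_{k\notin S}\dot\alpha_{T_k}.
\]
The integral over the birth times is $p(y)(1-\alpha_t)^{|y|-|z|}/Z_t(z)=\mathbb P_{t,z}(y,S)$. These probabilities sum to one, so all other runs are negligible.
\end{proof}

\subsection{Vanilla inference}

Let $\beta$ be a second schedule, satisfying the same conditions as $\alpha$ and with $\beta_t<1$ for $t<1$. The \emph{vanilla chain} of \cite{flex} starts from $\varepsilon$, inserts masks at the rates $\lambda_t^i(x)$, and replaces a mask $x^i$ by $v$ at rate $\frac{\dot\beta_t}{1-\beta_t}q_t^i(v\mid x)$.

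The \emph{interpolant} of \cite{flex}, on which the model is trained, first draws $y\sim p$. Independently for each position $k$, it draws $T_k$ with density $\dot\alpha$, and then $U_k$ with density $\dot\beta_u/(1-\beta_{T_k})$ on $(T_k,1)$. Position $k$ is absent before $T_k$, masked on $[T_k,U_k)$, and equal to $y^k$ from $U_k$ on. Proposition~2 of \cite{flex} matches the marginals of the two processes through the Kolmogorov forward equation. Telescoping matches their entire paths.

\begin{proposition}
The vanilla chain and the interpolant have the same law as processes on $[0,1]$.
\end{proposition}

\begin{proof}
Fix $y$ with $p(y)>0$, birth times $T_k\in G$ and unmasking times $U_k\in(T_k,1)$, all distinct. These determine one run of the vanilla chain. Since $\sum_v q_t^i(v\mid x)=1$, each mask is revealed at total rate $\dot\beta_t/(1-\beta_t)$, whatever the current string. The density of the run is therefore a product of factors $H$, $\lambda$ and $q$, which telescopes to \eqref{eq:density}, multiplied for each $k$ by
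\[
\frac{\dot\beta_{U_k}}{1-\beta_{U_k}}\exp\Big(-\int_{T_k}^{U_k}\frac{\dot\beta_r}{1-\beta_r}\,dr\Big)=\frac{\dot\beta_{U_k}}{1-\beta_{T_k}}.
\]
This is the density of $(y,T,U)$ under the interpolant, and it has total mass one. Both processes are the same function of $(y,T,U)$.
\end{proof}

\end{document}
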